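# The price of forgetting in kernel LMS: A two-thirds law for forward-backward dictionary pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel least-mean-square filter can discard obsolete dictionary elements by shrinking its weights after each gradient step. The same operation disturbs the elements still in use, and we determine what this must cost. Say that a filter forgets in $T$ iterations if an unexcited weight of size $A$ reaches zero within that time. We consider the Gaussian kernel, a constant step size, i.i.d. Gaussian inputs, Gaussian noise of variance $\sigma_z^2$, and systems that are finite kernel expansions. For large $T$, the worst-case excess mean square error is at least of order $(\sigma_z^2A/T)^{2/3}$. This holds for every separable regularizer that is nondecreasing in the weight magnitudes, convex or not, for reweighted $\ell_1$, and for every insertion rule with bounded coherence.

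When the centers of the system are known, we also find the leading constant. Soft thresholding attains it, and no shrinkage profile with $o(T^{1/3})$ monotone pieces does better. This class includes all convex and all concave regularizers of the above kind. In the same setting, one counter per element makes the steady-state excess error exponentially small in $T$.

## I. Introduction

Kernel adaptive filters identify a nonlinear system with an expansion

$$\psi(\cdot)=\sum_j\alpha(j)\,\kappa(\cdot,\boldsymbol u_{\omega_j}),\tag{1}$$

whose weights and dictionary are both learned online. The kernel least-mean-square (KLMS) algorithm updates the weights by stochastic gradient descent. The coherence criterion [1] inserts an input into the dictionary when it is far enough from the existing centers. If the input statistics change, some elements cease to be excited, yet they continue to cost memory and computation.

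Gao, Chen, Richard and Huang [2] addressed this problem with FOBOS-KLMS, an instance of online forward-backward splitting [3]. Each gradient step is followed by a proximity operator, and elements with zero weight are removed. They considered the $\ell_1$-norm and, to reduce its bias, an adaptively reweighted version. Their analysis bounds the mean weight error from above, and their experiments show smaller dictionaries with no visible loss of accuracy. Related pruning schemes appear in [4], [5], and many nonconvex shrinkage rules have been proposed for linear filters [6], [7]. It is natural to ask how much a better regularizer could gain.

The existing analyses treat one algorithm at a time. KLMS without regularization is studied in [8], [9], and particular zero attractors in [10]–[12]. The closest to our purpose is [10]. Under Gaussian approximations for the weights of a linear filter, it expresses the bias through the local strength of the attractor. Such formulas suggest an answer for soft thresholding. Erasing a weight $A$ in $T$ iterations requires a threshold $A/T$. With step size $\eta$, this gives a squared bias of order $(A/\eta T)^2$, against fluctuations of order $\eta\sigma_z^2$. The best balance is of order $T^{-2/3}$, as in the classical problem of tracking a deterministic drift [13]. This calculation says nothing about an arbitrary proximity operator, which may have jumps and flat parts on the scale of one noise increment. It also ignores changes in the dictionary. To our knowledge, no lower bound uniform over regularizers has been given.

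In this paper, we prove such a bound for i.i.d. Gaussian inputs and noise and a constant step size. It holds with the dictionary update in operation, and uses no approximation for the distribution of the weights. We then turn to systems with known centers. There we show that soft thresholding is asymptotically minimax among shrinkage rules that do not oscillate too fast, and that the reweighted rule of [2] is strictly worse at equal forgetting time. Finally, in the same setting, we show that the cost disappears almost entirely if each element carries a counter.

## II. Lower bound for KLMS with an arbitrary shrinkage rule

### A. KLMS algorithms

Let $\kappa(\boldsymbol u,\boldsymbol u')=\exp(-\|\boldsymbol u-\boldsymbol u'\|^2/2\xi^2)$ on $\mathbb R^q$. The inputs $\boldsymbol u_n$ are i.i.d. $\mathcal N(0,\boldsymbol R_{uu})$, with $\boldsymbol R_{uu}$ positive definite. The desired output is

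$$d_n=\psi^\star(\boldsymbol u_n)+z_n,\qquad \psi^\star=\sum_{m=1}^M\theta_m\,\kappa(\cdot,\boldsymbol u_m^\star).$$

The centers $\boldsymbol u^\star_m$ are distinct. The noise is i.i.d. $\mathcal N(0,\sigma_z^2)$, with $\sigma_z>0$, and is independent of the inputs.

We write $\psi_n$ for the model after iteration $n$ and $\mathcal F_n$ for the history up to that time. All weights are initially zero. The estimation error is $e_n=r_n+z_n$, where $r_n=\psi^\star(\boldsymbol u_n)-\psi_{n-1}(\boldsymbol u_n)$.

Let $\|\cdot\|_u$ be the $L^2$-norm under the input distribution, and set $\mathcal E_n=\|\psi^\star-\psi_n\|_u^2$. Then $E\{r_n^2\mid\mathcal F_{n-1}\}=\mathcal E_{n-1}$. We measure the excess mean square error (EMSE) over the noise floor by

$$J_N=\frac1N\sum_{n=0}^NE\{\mathcal E_n\},\qquad J_\infty=\limsup_{N\to\infty}J_N .$$

For a random sequence $X_n$, we write $\langle X_n\rangle=N^{-1}\sum_{n=1}^NE\{X_n\}$. Both $\langle\mathcal E_n\rangle$ and $\langle\mathcal E_{n-1}\rangle$ are at most $J_N$.

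*1) Dictionary update:* At the start of an iteration, finitely many elements may be inserted with zero weight. The rule may be randomized and may know $\psi^\star$, but it cannot use future data. An element may be removed only when its weight is zero.

The only other requirement is that the coherence never exceed a fixed $\mu_0\in(0,1)$. Equivalently, the dictionary centers stay at mutual distance at least $d_0=\xi\sqrt{2\ln(1/\mu_0)}$.

*2) Filter parameter update:* The forward step, with constant step size $\eta>0$, is

$$\hat\alpha_n(j)=\alpha_{n-1}(j)+\eta\,e_n\,\kappa(\boldsymbol u_n,\boldsymbol u_{\omega_j}).$$

The backward step takes one of two forms:

$$\alpha_n(j)=\operatorname{sign}(\hat\alpha_n(j))\;S(|\hat\alpha_n(j)|),\tag{P}$$

$$\alpha_n(j)=\operatorname{sign}(\hat\alpha_n(j))\,\big(|\hat\alpha_n(j)|-t(|\alpha_{n-1}(j)|)\big)^+ .\tag{R}$$

In (R), the threshold $t$ is nonnegative and we set $S(x)=(x-t(x))^+$. In both cases we assume only that

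$$S\text{ is nondecreasing},\qquad 0\le S(x)\le x\quad\text{for }x\ge0.\tag{2}$$

We call $s(x)=x-S(x)$ the *shrinkage profile*.

Form (P) contains the proximity operator of every regularizer $\sum_j\Omega(|\alpha(j)|)$ with $\Omega$ nondecreasing and lower semicontinuous, ties being broken by a fixed symmetric rule. Indeed, if $x$ and $x'$ are proximal points of $y$ and $y'$, adding the two optimality inequalities gives $(x-x')(y-y')\ge0$. Moreover, for $y\ge0$, a point outside $[0,y]$ is worse than the nearest endpoint.

Soft thresholding is $S(x)=(x-\lambda\eta)^+$. The adaptive $\ell_1$ rule of [2] is (R) with $t(x)=\lambda\eta/(x+\epsilon_\alpha)$.

*3) Forgetting time:* We idealize an obsolete element as one whose kernel value is zero at the current inputs. Under either form, a weight $A>0$ then follows the orbit

$$A_0=A,\qquad A_j=S(A_{j-1}).$$

The backward step *forgets in $T$ iterations* if $A_T=0$. Rules that leave large weights untouched, such as hard thresholding below $A$, never forget.

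### B. Mean square error bound

In this section, $c$ and $C$ denote positive constants that depend only on $\boldsymbol R_{uu}$, $\xi$, $\mu_0$ and the centers $\boldsymbol u_m^\star$. Their values may change from line to line.

**Theorem 1.** *Let the backward step be of the form (P) or (R), satisfy (2), and forget in $T$ iterations. Fix $\theta_2,\dots,\theta_M$. The step size and the insertion rule may depend on $\theta_1$.*

*For $0<\epsilon\le c\,\sigma_z^2$, the values $\theta_1\in[0,A]$ for which $J_N\le\epsilon$ for some $N$ can be covered by intervals of total length at most*

$$C\sqrt\epsilon\,\big(1+T\epsilon/\sigma_z^2\big).\tag{3}$$

*Consequently,*

$$\sup_{\theta_1\in[0,A]}\ \inf_{N\ge1}J_N\ \ge\ c\,\min\Big\{\sigma_z^2,\ A^2,\ \Big(\frac{\sigma_z^2A}{T}\Big)^{2/3}\Big\}.\tag{4}$$

The proof has two steps. First, a small EMSE forces one weight of the filter to stay close to $\theta_1$, wherever the dictionary centers lie. Second, this forces the orbit $(A_j)$ to spend about $\sigma_z^2/\epsilon$ iterations near $\theta_1$. The orbit has only $T$ iterations to share among all amplitudes.

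### C. From the output error to a single weight

We use the multidimensional Ingham inequality of Kahane [14, Ch. 8]. There are $r,c,C>0$, depending only on $q$ and $d_0$, such that

$$c\sum_j|b_j|^2\le\int_{\|\boldsymbol\nu\|\le r}\Big|\sum_jb_je^{i\boldsymbol\nu^\top\boldsymbol x_j}\Big|^2d\boldsymbol\nu\le C\sum_j|b_j|^2\tag{5}$$

for all complex $b_j$ and all finite families of points $\boldsymbol x_j\in\mathbb R^q$ at mutual distance at least $d_0$. The removal of frequencies by shifts, used below, follows Haraux [15].

**Lemma 1.** *There are constants $\rho\in(0,d_0/2]$ and $C_1$ with the following property. Let $\psi$ be an expansion (1) with coherence at most $\mu_0$. Let $a$ be the weight of its element centered in the open ball $\mathcal B$ of radius $\rho$ around $\boldsymbol u_1^\star$, with $a=0$ if there is none. Then*

$$|a-\theta_1|\le C_1\|\psi-\psi^\star\|_u .$$

To prove this, put $\delta=\|\psi-\psi^\star\|_u$ and $g(\boldsymbol w)=\|\kappa(\cdot,\boldsymbol w)\|_u$. Gaussian integration gives

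$$E\{\kappa(\boldsymbol u_n,\boldsymbol w)\kappa(\boldsymbol u_n,\boldsymbol w')\}=g(\boldsymbol w)g(\boldsymbol w')\,e^{-\frac12(\boldsymbol w-\boldsymbol w')^\top\boldsymbol B(\boldsymbol w-\boldsymbol w')},\tag{6}$$

where $\boldsymbol B=\xi^{-4}(\boldsymbol R_{uu}^{-1}+2\xi^{-2}\boldsymbol I)^{-1}$. Set $\boldsymbol x_j=\boldsymbol u_{\omega_j}-\boldsymbol u_1^\star$ and

$$F(\boldsymbol\nu)=\sum_j\alpha(j)g(\boldsymbol u_{\omega_j})e^{i\boldsymbol\nu^\top\boldsymbol x_j}-\sum_m\theta_mg(\boldsymbol u^\star_m)e^{i\boldsymbol\nu^\top(\boldsymbol u_m^\star-\boldsymbol u_1^\star)}.$$

By (6), $\delta^2$ is the mean of $|F|^2$ under $\mathcal N(0,\boldsymbol B)$. The $L^2$-norm of $F$ on any fixed ball is therefore at most $C\delta$.

For each $m\ge2$, choose $\boldsymbol h_m$ with $\boldsymbol h_m^\top(\boldsymbol u_m^\star-\boldsymbol u_1^\star)=\pi$. Apply the operations $F\mapsto\frac12(F+F(\cdot+\boldsymbol h_m))$ in turn. They cancel the terms $m\ge2$ and leave

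$$G(\boldsymbol\nu)=\sum_jb_je^{i\boldsymbol\nu^\top\boldsymbol x_j}-\theta_1g(\boldsymbol u_1^\star),\qquad b_j=\alpha(j)\,\tilde g(\boldsymbol u_{\omega_j}),$$

where

$$\tilde g(\boldsymbol w)=g(\boldsymbol w)\prod_{m\ge2}\tfrac12\big(1+e^{i\boldsymbol h_m^\top(\boldsymbol w-\boldsymbol u_1^\star)}\big).$$

The function $G$ also has norm at most $C\delta$ on any fixed ball. Since $\tilde g$ is smooth and $\tilde g(\boldsymbol u_1^\star)=g(\boldsymbol u_1^\star)>0$, we can choose $\rho\le d_0/2$ so that $|\tilde g|\ge c$ on $\mathcal B$. This ball contains at most one dictionary center.

Apply (5) to $G(\cdot+\boldsymbol h)-G$ and integrate over $\|\boldsymbol h\|\le1$. The integral of $|e^{i\boldsymbol h^\top\boldsymbol x}-1|^2$ is at least $c\min\{1,\|\boldsymbol x\|^2\}$, so

$$\sum_j|b_j|^2\min\{1,\|\boldsymbol x_j\|^2\}\le C\delta^2.\tag{7}$$

By (5) and (7), the elements outside $\mathcal B$ contribute at most $C\delta$ to the norm of $G$ on $\|\boldsymbol\nu\|\le r$. If there is an element $j$ in $\mathcal B$, then (7) gives $|a|\,\|\boldsymbol x_j\|\le C\delta$. Its term $b_je^{i\boldsymbol\nu^\top\boldsymbol x_j}$ then differs from $a\,g(\boldsymbol u_1^\star)$ by at most $C\delta$ on that ball. In either case, the remaining constant $(a-\theta_1)g(\boldsymbol u_1^\star)$ has modulus at most $C\delta$. ∎

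### D. Behavior of an accurately estimated weight

**Lemma 2.** *There are constants $K,c_1,C_2$ with the following property. Assume (2), and suppose that $J_N\le\epsilon\le c_1\sigma_z^2$ for some $N$ and that $\theta_1\ge C_2\sqrt\epsilon$. Put $w=K\sqrt\epsilon$. Then:*

*(i) $\eta\le C_2\,\epsilon/\sigma_z^2$;*

*(ii) $s(y)\le C_2\,\eta\sqrt\epsilon$ for some $y$ with $|y-\theta_1|\le w$;*

*(iii) if $A_T=0$ and $\theta_1+w\le A$, then $|A_j-\theta_1|\le2w$ for at least $c_1\sigma_z^2/\epsilon$ indices $j\in\{1,\dots,T\}$.*

The argument is a discrete counterpart of Krylov's estimates for occupation times [16]. Write $\theta=\theta_1$ and $W=[\theta-w,\theta+w]$. Define

$$p_0=P\{\boldsymbol u_n\in\mathcal B,\ -\sigma_z\le z_n\le-\sigma_z/2\},\qquad c_0=\mu_0^2p_0,$$

$$K^2=\frac{8C_1^2}{p_0},\qquad c_1=\frac{c_0p_0}{640},\qquad C_2=\max\Big\{\frac{160K}{c_0},\frac8{p_0}\Big\}.$$

The number $p_0$ does not depend on $\sigma_z$. The hypothesis on $\theta$ gives $w\le c_0\theta/160\le\theta/4$.

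*1) Reduction to a scalar recursion:* Let $a_n$ be the weight that Lemma 1 associates with $\psi_n$. Let $\Delta_n$ be its increment in the forward step of iteration $n$. We always have $|\Delta_n|\le\eta|e_n|$. If $a_{n-1}\ne0$, the element is already in the dictionary, and

$$\Delta_n=\eta k_n(r_n+z_n).$$

Here $k_n\in(0,1]$ is determined by $\mathcal F_{n-1}$ and $\boldsymbol u_n$, and $k_n\ge\mu_0$ when $\boldsymbol u_n\in\mathcal B$.

Put $x_n=a_n$ under (P), and $x_n=a_n-t(|a_n|)$ under (R). In both cases, set $y_n=x_{n-1}+\Delta_n$. Under (R), we have $a_n^+=y_n^+$. Hence, under either form,

$$x_0\le0,\qquad x_n\le a_n,\qquad x_n^+=S(y_n^+)\le y_n^+ .$$

If $\phi$ is Lipschitz, nondecreasing and zero on $(-\infty,0]$, telescoping therefore gives

$$0\le\langle\phi(y_n)-\phi(x_n)\rangle\le\langle\phi(y_n)-\phi(x_{n-1})\rangle.\tag{8}$$

Let $G_n$ be the event

$$a_{n-1},a_n\in W,\qquad|r_n|\le\sigma_z/2,\qquad\boldsymbol u_n\in\mathcal B,\qquad-\sigma_z\le z_n\le-\sigma_z/2 .$$

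Lemma 1 and Markov's inequality yield

$$\langle\mathbf 1_{G_n}\rangle\ge p_0-2C_1^2/K^2-4\epsilon/\sigma_z^2\ge p_0/2.\tag{9}$$

On $G_n$, we have $y_n\in W$. Under (R), this is because $y_n=a_n$. Under (P), $e_n\le0$ implies $a_n\le y_n\le a_{n-1}$.

*2) The mean shrinkage is small:* Let $\phi_1(0)=0$ and $\phi_1'(x)=\min\{1,2x^+/\theta\}$. Then $\phi_1''\le2/\theta$, and $\phi_1'(x_{n-1})\neq0$ only if $a_{n-1}\ne0$. Since $z_n$ is centered and $\epsilon\le\sigma_z^2$, Taylor's formula gives

$$\langle\phi_1(y_n)-\phi_1(x_{n-1})\rangle\le b:=\eta\sqrt\epsilon+2\eta^2\sigma_z^2/\theta.\tag{10}$$

*3) The weight cannot concentrate on a small set:* For a Borel set $I\subset W$ of length $|I|$, define the convex function

$$\phi_2(x)=\int_I(x-\zeta)^+d\zeta .$$

Suppose $a_{n-1}\ne0$, and condition on $\mathcal F_{n-1}$ and $\boldsymbol u_n$. Then $y_n$ is Gaussian with mean $\bar y=x_{n-1}+\eta k_nr_n$ and standard deviation $\varsigma=\eta\sigma_zk_n$. With $\Psi(x)=E(Z-x)^+$ for a standard normal $Z$,

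$$E\{\phi_2(y_n)\}=\phi_2(\bar y)+\varsigma\int_I\Psi\Big(\frac{|\zeta-\bar y|}{\varsigma}\Big)d\zeta\ \ge\ \phi_2(\bar y)+\frac{\varsigma^2}5\,P\{y_n\in I,\ |z_n|\le\sigma_z\}.$$

The inequality holds because, on $[0,1]$, $\Psi\ge\Psi(1)>0.083$, which exceeds one fifth of the standard normal density. Convexity also gives $\phi_2(\bar y)\ge\phi_2(x_{n-1})-|I|\,\eta|r_n|$.

If instead $a_{n-1}=0$, then $\phi_2(x_{n-1})=0\le\phi_2(y_n)$. Combining the two cases,

$$\langle\phi_2(y_n)-\phi_2(x_{n-1})\rangle\ge\tfrac15\eta^2\sigma_z^2\mu_0^2\,\big\langle\mathbf 1\{G_n,\ y_n\in I\}\big\rangle-|I|\,\eta\sqrt\epsilon .$$

The function $|I|\phi_1-\phi_2$ is nondecreasing, because $\phi_1'=1$ on $[\theta/2,\infty)$. By (8) and (10), the left side above is at most $|I|b$. Since $\eta\sqrt\epsilon\le b$, we obtain

$$\eta^2\sigma_z^2\mu_0^2\,\big\langle\mathbf 1\{G_n,\ y_n\in I\}\big\rangle\le10\,b\,|I|.\tag{11}$$

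*4) Counting the orbit points:* First take $I=W$ in (11). With (9), this gives

$$c_0\eta^2\sigma_z^2\le40wb\le40w\eta\sqrt\epsilon+\tfrac12c_0\eta^2\sigma_z^2 .$$

Thus $\eta\sigma_z^2\le80w\sqrt\epsilon/c_0$, which proves (i). It also gives $\eta\sigma_z^2\le\theta\sqrt\epsilon/2$, so that $b\le2\eta\sqrt\epsilon$.

Now set $\delta=4b/p_0$. The preceding bounds and $\epsilon\le c_1\sigma_z^2$ give $\delta\le8\eta\sqrt\epsilon/p_0\le w$. Take

$$I=\{y\in W:\ s(y)<\delta\}.$$

If $y_n\in W\setminus I$, then $x_n\le y_n-\delta$ and $y_n-\delta\ge\theta/2$. Hence $\phi_1(y_n)-\phi_1(x_n)\ge\delta$. By (8) and (10), this event has average probability at most $b/\delta=p_0/4$. It follows from (9) and (11) that

$$|I|\ge\frac{c_0\eta^2\sigma_z^2}{40b}.$$

In particular $I$ is not empty, which proves (ii).

Under the assumptions of (iii), each $y\in I$ satisfies $A_j<y\le A_{j-1}$ for some $j\in\{1,\dots,T\}$. Monotonicity gives $S(y)\le A_j$, so $y-A_j\le s(y)<\delta$. The set $I$ is therefore covered by the intervals $(A_j,A_j+\delta)$ with $|A_j-\theta|\le2w$. Their number is at least

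$$\frac{|I|}\delta\ge\frac{c_0p_0\,\eta^2\sigma_z^2}{160\,b^2}\ge\frac{c_1\sigma_z^2}\epsilon .\qquad∎$$

We can now prove Theorem 1. Set aside $[0,C_2\sqrt\epsilon]$ and $[A-w,A]$. Among the remaining values of $\theta_1$ that achieve accuracy $\epsilon$, choose a maximal family with mutual distances greater than $4w$.

The intervals of radius $2w$ around these values are disjoint. By Lemma 2(iii), the family has at most $T\epsilon/(c_1\sigma_z^2)$ members. By maximality, the intervals of radius $4w$ around them cover all the remaining values. This proves (3).

If $\epsilon$ is a sufficiently small constant multiple of the minimum in (4), then (3) is at most $A/2$. This proves (4). ∎

### E. Discussion

The proof shows that the lower bound (4) holds for at least half of the amplitudes in $[0,A]$. A regularizer can favor some amplitudes, but (3) limits how many.

Form (P) was used only through sign preservation and the inequality $|\alpha_n(j)|\le S(|\hat\alpha_n(j)|)$. Any additional shrinkage is therefore allowed in Theorem 1, even if it depends on time or on the other weights.

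## III. The optimal regularizer

We now show that the exponent $2/3$ is attained, and identify the best constant.

### A. Systems with known centers

To separate the cost of forgetting from the cost of misplaced centers, we restrict the dictionary to the elements $\kappa(\cdot,\boldsymbol u_m^\star)$. Fix $\mu_1\in[0,1)$. We say that element $m$ is *visited* at time $n$ if $\kappa(\boldsymbol u_n,\boldsymbol u_m^\star)\ge\mu_1$. Let $p>0$ be the smallest of the $M$ visit probabilities.

An absent element is inserted when it is visited, and an element is removed when its weight is zero. The choice $\mu_1=0$ gives a fixed dictionary, as in the stability analysis of [2]. Section II applies with any $\mu_0\in(0,1)$ that bounds the coherence of the centers.

Give absent elements zero weight, and write

$$\boldsymbol v_n=\boldsymbol\alpha_n-\boldsymbol\theta,\qquad\boldsymbol\kappa_n=[\kappa(\boldsymbol u_n,\boldsymbol u^\star_m)]_{m=1}^M,\qquad\boldsymbol R=E\{\boldsymbol\kappa_n\boldsymbol\kappa_n^\top\}.$$

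The matrix $\boldsymbol R$ is positive definite by (6), and $\mathcal E_n=\boldsymbol v_n^\top\boldsymbol R\boldsymbol v_n$. Define

$$\tau=\operatorname{trace}\boldsymbol R,\qquad\Gamma=\max_{\boldsymbol\chi\in\{\pm1\}^M}\boldsymbol\chi^\top\boldsymbol R^{-1}\boldsymbol\chi,\qquad J^\star(T)=3\,\Gamma^{1/3}\Big(\frac{\sigma_z^2A\tau}{4T}\Big)^{2/3}.$$

Let $J_{\max}$ be the supremum of $J_\infty$ over $\boldsymbol\theta\in[-A,A]^M$.

**Theorem 2.** *In the setting of known centers, let $T\to\infty$. The step size and the backward step may depend on $T$, and everything else is fixed.*

*(a) Soft thresholding with $\lambda\eta=A/T$ and $\eta^3=4\Gamma A^2/(\sigma_z^2\tau T^2)$ forgets in $T$ iterations and satisfies*

$$J_{\max}\le(1+o(1))\,J^\star(T).$$

*(b) Let the backward step be of the form (P) or (R), satisfy (2), and forget in $T$ iterations. Suppose $[0,A]$ can be split into $o(T^{1/3})$ intervals on each of which $s$ is monotone. Then, for any step size,*

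$$J_{\max}\ge(1-o(1))\,J^\star(T).$$

*(c) If the adaptive $\ell_1$ rule, with fixed $\epsilon_\alpha>0$, forgets in $T$ iterations, then for any step size*

$$J_{\max}\ge(1-o(1))\Big(1+\frac A{2\epsilon_\alpha}\Big)^{2/3}J^\star(T).$$

Part (b) covers every convex $\Omega$, for which $s$ is nondecreasing. It also covers every concave $\Omega$. In that case $s(y)=y$ while $S(y)=0$, and afterwards $s(y)=\lambda\eta\,\Omega'(S(y))$ is nonincreasing. The $\ell_\gamma$ penalties with $\gamma<1$ and the logarithmic penalty are examples.

In the proofs below, $N$ tends to infinity first. We omit terms that vanish as $N\to\infty$ for fixed $T$. The symbols $O$ and $o$ refer to $T\to\infty$ and are uniform in $\boldsymbol\theta$.

### B. Mean square error of soft thresholding

In part (a), $\eta$ and $\lambda^2$ are both of order $T^{-2/3}$. Let $\tilde{\boldsymbol\kappa}_n$ be $\boldsymbol\kappa_n$ with zeros for the elements that are absent after the insertion stage. Then

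$$\boldsymbol v_n=\boldsymbol v_{n-1}+\eta e_n\tilde{\boldsymbol\kappa}_n-\lambda\eta\,\boldsymbol g_n,\qquad\|\boldsymbol g_n\|_\infty\le1,\qquad\boldsymbol g_n^\top\boldsymbol\alpha_n=\|\boldsymbol\alpha_n\|_1.\tag{12}$$

We first show that absences have a negligible effect. Let $Z_n(m)$ be the indicator of $\alpha_n(m)=0$. If element $m$ takes part in the forward step, its updated weight is conditionally Gaussian with standard deviation $\eta\sigma_z\kappa_n(m)$. Hence

$$E\{Z_n(m)\mid\mathcal F_{n-1}\}\le(1-p)Z_{n-1}(m)+\beta,\qquad\beta=\max_mE\min\Big\{1,\frac\lambda{\sigma_z\kappa_n(m)}\Big\}.$$

Dominated convergence gives $\beta=o(1)$. Define

$$Y=\frac1N\sum_{n=0}^N\sum_mE\{Z_n(m)\|\boldsymbol v_n\|^2\}.$$

We have $\|\boldsymbol v_n\|^2\le(1+p/2)\|\boldsymbol v_{n-1}\|^2+(1+2/p)\|\boldsymbol v_n-\boldsymbol v_{n-1}\|^2$, and (12) gives $\langle\|\boldsymbol v_n-\boldsymbol v_{n-1}\|^2\rangle=O(\eta^2)(1+J_N)$. Therefore $Y\le(1-p/2)Y+o(1)J_N+O(\eta^2)$, that is,

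$$Y\le o(1)J_N+O(\eta^2).\tag{13}$$

Next, write $E\{e_n\tilde{\boldsymbol\kappa}_n\mid\mathcal F_{n-1}\}=-\boldsymbol R\boldsymbol v_{n-1}+\boldsymbol\zeta_n$. The error term satisfies

$$\|\boldsymbol\zeta_n\|\le C\|\boldsymbol v_{n-1}\|\sum_mZ_{n-1}(m).$$

Equation (12) gives $\|\boldsymbol v_n\|^2\le\|\boldsymbol v_{n-1}+\eta e_n\tilde{\boldsymbol\kappa}_n\|^2-2\lambda\eta\,\boldsymbol g_n^\top\boldsymbol v_n$. Expand the square and sum over $n$. For large $T$, the terminal term $\|\boldsymbol v_N\|^2$ dominates $2\eta\mathcal E_N$. Using (13), we obtain

$$(1-o(1))J_N\le\tfrac12\eta\sigma_z^2\tau-\lambda\langle\boldsymbol g_n^\top\boldsymbol v_n\rangle+o(\eta).\tag{14}$$

Since $|\langle\boldsymbol g_n^\top\boldsymbol v_n\rangle|\le C\sqrt{J_N}$, it follows that $J_N=O(\eta)$. Consequently $Y=o(\eta)$ and $E\|\boldsymbol v_N\|/N\to0$. Averaging (12) now yields

$$\boldsymbol R\langle\boldsymbol v_n\rangle=-\lambda\langle\boldsymbol g_n\rangle+o(\sqrt\eta).$$

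Finally, $\langle\boldsymbol g_n^\top\boldsymbol\alpha_n\rangle\ge\|\langle\boldsymbol\alpha_n\rangle\|_1\ge\langle\boldsymbol g_n\rangle^\top\langle\boldsymbol\alpha_n\rangle$. Hence

$$-\lambda\langle\boldsymbol g_n^\top\boldsymbol v_n\rangle\le\lambda^2\langle\boldsymbol g_n\rangle^\top\boldsymbol R^{-1}\langle\boldsymbol g_n\rangle+o(\eta)\le\lambda^2\Gamma+o(\eta),$$

because a convex function on the cube is largest at a vertex. By (14), $J_{\max}\le\frac12\eta\sigma_z^2\tau+\lambda^2\Gamma+o(\eta)$. With the stated parameters, this is (a). ∎

### C. Mean square error under locally constant shrinkage

Let $\boldsymbol\chi$ attain $\Gamma$, with $\chi_1=1$.

**Lemma 3.** *Let $\theta_0,\ell,h$ depend on $T$, with $\ell\le\theta_0\le A$, $\ell\,T^{1/3}\to\infty$, and $h$ bounded above and away from zero. Assume (2), and suppose that $s(x)=(h+o(1))/T$ uniformly on $[\theta_0-\ell,\theta_0+\ell]$. If the system $\boldsymbol\theta=\theta_0\boldsymbol\chi$ has $J_\infty=O(T^{-2/3})$, then*

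$$J_\infty\ge(1-o(1))\,(h/A)^{2/3}J^\star(T).$$

To prove this, apply Lemma 2 with $\epsilon$ a large multiple of $T^{-2/3}$. Parts (i) and (ii) show that $\eta$ is exactly of order $T^{-2/3}$. Put

$$\boldsymbol f=h\boldsymbol\chi/T,\qquad\boldsymbol b=\boldsymbol R^{-1}\boldsymbol f/\eta .$$

Then $\|\boldsymbol b\|=O(\sqrt\eta)=o(\ell)$.

Fix a $C^2$ function $\gamma$ with $0\le\gamma'\le1$, equal to the identity on $[0,1/64]$ and constant on $[1/16,\infty)$. Our test function is

$$\phi(\boldsymbol v)=\ell^2\,\gamma\big(\|\boldsymbol v-\boldsymbol b\|^2/\ell^2\big).$$

Its Hessian is bounded uniformly in $T$. For large $T$, it takes its maximum value whenever $\|\boldsymbol v\|_\infty>\ell/2$.

We claim that, whenever $\eta|e_n|\le\ell/8$,

$$\phi(\boldsymbol v_n)=\phi(\boldsymbol v_{n-1}+\boldsymbol\Delta_n),\qquad\boldsymbol\Delta_n=\eta e_n\boldsymbol\kappa_n-\boldsymbol f_n,\tag{15}$$

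for some $\boldsymbol f_n$ with $\|\boldsymbol f_n-\boldsymbol f\|=o(1/T)$ uniformly. If $\|\boldsymbol v_{n-1}\|_\infty\le3\ell/4$, all elements are present, and we take for $\boldsymbol f_n$ the actual shrinkage.

Otherwise, we take $\boldsymbol f_n=\boldsymbol f$ and pick $m$ with $|v_{n-1}(m)|>3\ell/4$. There are two cases.

- If $\chi_mv_{n-1}(m)<0$, then $\chi_m\alpha_n(m)\le\theta_0-5\ell/8$, since the backward step only shrinks.
- If $\chi_mv_{n-1}(m)>0$, monotonicity of $S$ bounds $\chi_m\alpha_n(m)$ below by $S(\theta_0+5\ell/8)$ under (P), and by $S(\theta_0+3\ell/4)-\ell/8$ under (R). Both bounds equal $\theta_0+5\ell/8-O(1/T)$.

In either case, both sides of (15) equal the maximum of $\phi$. This proves the claim.

When $\eta|e_n|>\ell/8$, we also set $\boldsymbol f_n=\boldsymbol f$. Apply Markov's inequality to $z_n^4$ and to $r_n^2$. The average error made by using (15) on this event is $O(\eta^4/\ell^2+\eta^3)=o(\eta^2)$.

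We now expand (15) around $\boldsymbol v_{n-1}$. Let $\gamma'_n$ be the value of $\gamma'$ at $\|\boldsymbol v_{n-1}-\boldsymbol b\|^2/\ell^2$. By Markov's inequality, $\langle\gamma_n'\rangle=1-o(1)$. Moreover,

$$E\{\boldsymbol\Delta_n\mid\mathcal F_{n-1}\}=-\eta\boldsymbol R(\boldsymbol v_{n-1}+\boldsymbol b)+o(1/T).$$

As $\sqrt\eta/T=O(\eta^2)$, the average first-order term is

$$2\eta\big\langle\gamma_n'\,(\boldsymbol b^\top\boldsymbol R\boldsymbol b-\mathcal E_{n-1})\big\rangle+o(\eta^2)\ \ge\ 2\eta\,(\boldsymbol b^\top\boldsymbol R\boldsymbol b-J_N)-o(\eta^2).$$

The Taylor remainder equals $\|\boldsymbol\Delta_n\|^2$ when $\|\boldsymbol v_{n-1}-\boldsymbol b\|+\|\boldsymbol\Delta_n\|\le\ell/8$, and is $O(\|\boldsymbol\Delta_n\|^2)$ otherwise. The second case has average probability $o(1)$. Since $\|\boldsymbol\Delta_n\|^2\le C(\eta^2z_n^2+\eta^2r_n^2+T^{-2})$, it contributes $o(\eta^2)$, by the Cauchy–Schwarz inequality for the first term. The average remainder is thus $\eta^2\sigma_z^2\tau+o(\eta^2)$.

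The function $\phi$ is bounded, so its average increment tends to zero as $N\to\infty$. We conclude that

$$J_\infty\ge\frac{\eta\sigma_z^2\tau}2+\frac{h^2\Gamma}{\eta^2T^2}-o(\eta).$$

The minimum over $\eta$ of the first two terms is $(h/A)^{2/3}J^\star(T)$. ∎

### D. Optimality of soft thresholding

To prove (b), we may restrict attention to the values of $T$ for which $J_{\max}\le2J^\star(T)$. Let $Q\ge1$ be the number of monotone pieces. Choose an integer $L=o(T^{1/3})$ with $Q/L\to0$, and divide $[0,A]$ into $L$ closed blocks of length $2\ell=A/L$.

Apply Lemma 2(i)–(ii) with $\theta_1$ at the midpoint of each block. Every block then contains a point where $s\le C/T$.

Call a block *regular* if it and both of its neighbors lie in one monotone piece. All but $O(Q)$ blocks are regular, and $0\le s\le C/T$ on each of them. The oscillations of $s$ over the regular blocks therefore sum to $O(Q/T)$. Consequently, $(1-o(1))L$ blocks are regular and have oscillation at most $\sqrt{Q/L}\,/T$. Call these blocks *flat*, and let $h/T$ be the supremum of $s$ over them. Then $h\le C$.

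The orbit cannot jump over a flat block. If $x$ is the upper end of the block and $A_j\ge x$, then $A_{j+1}\ge S(x)\ge x-h/T$. Inside the block, the orbit moves by at most $h/T$ per iteration. Since $A_T=0$, we have $h>0$, and the orbit spends at least $2\ell T/h-1$ iterations in the interior of each flat block. Thus

$$T\ge(1-o(1))\,AT/h-L,$$

which gives $h\ge(1-o(1))A$. Lemma 3, applied to a flat block on which the supremum of $s$ is $h/T$, proves (b).

For (c), let $U(x)=x^2/2+\epsilon_\alpha x$. By convexity,

$$U(x)-U(S(x))\le(x+\epsilon_\alpha)\,s(x)\le\lambda\eta .$$

Forgetting in $T$ iterations therefore requires $\lambda\eta\ge U(A)/T$.

We may again assume that $J_{\max}=O(T^{-2/3})$. Lemma 2(i)–(ii) at $\theta_1=A/2$ then gives $\lambda\eta=O(1/T)$. Lemma 3 applies with $\ell=T^{-1/6}$, $\theta_0=2\ell$ and

$$h=\frac{T\lambda\eta}{\epsilon_\alpha}\ge A\Big(1+\frac A{2\epsilon_\alpha}\Big).$$

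This proves (c). ∎

### E. Discussion

Reweighting reduces the shrinkage of large weights, which also slows their removal. To restore the forgetting time, one must shrink small weights harder. For $A/\epsilon_\alpha=100$, the asymptotic worst-case loss in (c) exceeds 11 dB.

Theorem 2 also describes the unmodified FOBOS-KLMS algorithm when the inputs are drawn i.i.d. from the centers themselves, each with positive probability. For $\mu_0<\mu_1<1$, our insertion rule is then exactly the coherence criterion. The proofs are unchanged, except that Lemma 1 is replaced by $v_n(1)^2\le\mathcal E_n/\lambda_{\min}(\boldsymbol R)$.

## IV. KLMS algorithm with idle counters

The lower bound arises because one number must both estimate a coefficient and measure how long its element has been idle. We now separate these two roles, in the setting of Section III-A with $\mu_1>0$. Pruning a unit after a run of inactivity is an old idea for radial basis function networks [17]. We use it to show that the exponent $2/3$ comes from the shrinkage mechanism.

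**Algorithm 1.** Start from the empty dictionary. At each iteration:

1. Insert every visited element that is absent, with zero weight.
2. Reset the counters of the visited elements to zero, and increment the other counters.
3. Perform the forward step, with no shrinkage.
4. Remove every element whose counter has reached $T$.

An element that is no longer visited disappears within $T$ iterations, whatever its weight.

**Theorem 3.** *With known centers, $\boldsymbol\theta\in[-A,A]^M$ and $\eta\le1/M$, Algorithm 1 satisfies*

$$J_N\le2\eta\sigma_z^2\tau+\frac{MA^2}\eta\Big(2(1-p)^T+\frac1{pN}\Big).$$

*In particular, for large $T$, the choice $\eta=(1-p)^{T/2}$ gives $J_{\max}=O((1-p)^{T/2})$.*

To prove this, note that element $m$ is absent after iteration $n$ with probability at most $(1-p)^{\min\{n,T\}}$. In that case $v_n(m)=-\theta_m$. Otherwise, $v_n(m)$ is the $m$-th entry of $\boldsymbol v_{n-1}+\eta e_n\boldsymbol\kappa_n$. Since $\eta\|\boldsymbol\kappa_n\|^2\le1$,

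$$E\|\boldsymbol v_n\|^2\le E\|\boldsymbol v_{n-1}\|^2-\eta E\{\mathcal E_{n-1}\}+\eta^2\sigma_z^2\tau+MA^2(1-p)^{\min\{n,T\}}.$$

Summing over $n=1,\dots,N+1$ and using $\|\boldsymbol v_0\|^2\le MA^2$ gives the bound. ∎

The gap persists when the environment changes every $N$ samples. The ratio $T/N$ is then the fraction of a stationary period allowed for clearing obsolete elements, so a natural cost is $\sup_{\boldsymbol\theta}J_N+T/N$. Keep all the problem parameters fixed. By (4), every algorithm of Section II has cost at least of order $N^{-2/5}$, even with known centers. Algorithm 1, with $T=\lceil p^{-1}\ln N\rceil$ and $\eta=N^{-1/2}$, has cost $O(N^{-1/2})$.

## V. Conclusion

We related the accuracy of forward-backward KLMS to the time it needs to discard an obsolete element. With Gaussian inputs and noise, a constant step size and bounded coherence, no monotone shrinkage rule has a worst-case EMSE below order $T^{-2/3}$. With known centers, soft thresholding attains this order, and its constant is optimal among profiles with $o(T^{1/3})$ monotone pieces. In that setting, idle counters give an exponentially small steady-state error.

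Two questions remain open. For profiles that oscillate faster, we have determined the optimal order but not the constant. Our upper bounds also assume known centers, so the additional cost of learning their locations remains to be quantified.
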